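# Convergence in mean of sample estimates of risk averse stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent identically distributed data, the sample estimate of a real valued law invariant convex risk measure on $L_p$, $p\in[1,\infty)$, is known to converge w.p.1. We show that its bias can nevertheless tend to infinity, and we give exact conditions for convergence in mean. For a given loss $Z\in L_p$, such convergence holds for all these risk measures if and only if $t^{p+1}P(Z>t)\to0$. For a given risk measure, it holds for all $Z\in L_p$ if and only if a growth condition holds on two-point distributions. Capping the $k_N=o(N)$ largest of $N$ observations restores it in all cases if and only if $k_N$ is at least of order $\log N$. For regularly varying upper tails we obtain an asymptotic formula for the bias. Finally, consider a program with convex losses in $L_p$ and a compact convex feasible set. Its sample optimal value converges in mean for all these risk measures if and only if the minimax loss over the sample exceeds $N^{1/p}$ with probability $o(N^{-1/p})$.

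**Key Words:** law invariant convex risk measures, shortfall risk, sample average approximation, convergence in mean, bias, scenario programs, Helly's theorem.

**Mathematics Subject Classification:** Primary: 60F25, 62F12, 90C15. Secondary: 62G30, 91G70.

## 1 Introduction

A stochastic program is usually solved by sampling, and the result is often assessed by averaging the optimal values of independent replications. This average estimates the *expectation* of the sample optimal value. In the risk neutral case that expectation is a lower bound for the true optimal value [11]. In this paper we ask whether, in the risk averse case, it approaches the true value at all.

Let $L_p=L_p(\Omega,\mathcal F,P)$, where $p\in[1,\infty)$ and the probability space is atomless. Denote by $\mathfrak R_p$ the class of *law invariant convex risk measures* $\rho:L_p\to\mathbb R$. These are the functionals that depend only on the distribution of their argument and have the following properties.

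(A1) If $Z\ge Z'$ w.p.1, then $\rho(Z)\ge\rho(Z')$.

(A2) The functional $\rho$ is convex.

(A3) $\rho(Z+a)=\rho(Z)+a$ for all $a\in\mathbb R$.

A standard example, which will turn out to be the worst case, is the *shortfall risk* with power loss [7]:
$$\mathsf{SR}_c(Z):=\inf\{m\in\mathbb R:\ \|(Z-m)_+\|_p\le c\},\qquad c>0. \tag{1.1}$$
Here $a_+$ and $a_-$ denote the positive and negative parts of $a$. For $p=1$, $\mathsf{SR}_c(Z)$ is the least reserve that keeps the expected uncovered loss at most $c$.

Let $Z_1,\dots,Z_N$ be an iid sample of $Z\in L_p$, and let $F$ and $\hat F_N$ be the true and empirical cdf. The sample estimate of $\rho(Z)$ is $\hat\rho_N:=\rho(\hat F_N)$. Similarly, for losses $G_x=G(x,\xi)$ and a feasible set $\mathcal X\subset\mathbb R^n$, put
$$\vartheta^*:=\inf_{x\in\mathcal X}\rho(G_x),\qquad \hat\vartheta_N:=\inf_{x\in\mathcal X}\hat g_N(x), \tag{1.2}$$
where $\hat g_N(x)$ is the sample estimate of $\rho(G_x)$ based on iid scenarios $\xi_1,\dots,\xi_N$.

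Shapiro [16] proved that $\hat\rho_N\to\rho(Z)$ w.p.1 for every $\rho\in\mathfrak R_p$, dispensing with the growth conditions of [18]. He also proved that $\hat\vartheta_N\to\vartheta^*$ w.p.1 under mild assumptions. These results have been extended to Orlicz spaces and ergodic data [8, 9] and to infinite dimensional decisions [12]. Convergence w.p.1, however, does not control expectations. Bounds on the expected error are available for risk neutral programs [1], and for risk measures under further integrability or regularity assumptions [2, 14]. We know of no earlier necessary and sufficient conditions for convergence in mean in the class $\mathfrak R_p$.

For $r>0$, call an estimate $T_N$ of a number $\tau$ *$L_r$-consistent* if $\mathbb E|T_N-\tau|^r\to0$. Our aim is to determine when $\hat\rho_N$ and $\hat\vartheta_N$ have this property. It can fail badly. We shall see that if $\rho=\mathsf{SR}_c$, $Z\in L_p$ and $P(Z>t)\sim t^{-q}$ with $p<q\le p+1$, then
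$$\mathbb E[\hat\rho_N]-\rho(Z)\ \sim\ \frac{c^{1-q}}{q-1}\,N^{(p+1-q)/p}. \tag{1.3}$$
Section 2 treats a single loss. Section 3 treats optimal values, for which the moment requirement can be weaker than for every individual decision.

We use two known facts. First, every $\rho\in\mathfrak R_p$ is norm continuous [15]. Second, if $Z\in L_p$, then w.p.1 the quantile functions $\hat F_N^{-1}$ converge to $F^{-1}$ in $L_p(0,1)$, and therefore $\hat\rho_N\to\rho(Z)$ ([4, Section 8], [16, Theorem 2.1]).

## 2 Convergence in mean for sample estimates of convex risk measures

For $t\ge0$ and an event $A$ of probability $u$, define
$$\phi(t,u):=\rho(t\mathbf 1_A)-\rho(0).$$
This function is nondecreasing in each argument, and $0\le\phi(t,u)\le t$. Adding a constant to $\rho$ does not change estimation errors, so in arguments about a general $\rho$ we assume $\rho(0)=0$.

We identify $z\in\mathbb R^N$ with a random variable having $N$ equally likely outcomes. Thus $\|z\|_p^p=N^{-1}\sum|z_i|^p$ and $\hat\rho_N=\rho(Z_1,\dots,Z_N)$. We write $M_N:=\max_{i\le N}Z_i$. Averaging over the cyclic shifts of $z$, and using (A1)–(A3), we obtain
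$$N^{-1}\textstyle\sum_i z_i\le\rho(z)\le\max_i z_i. \tag{2.1}$$
By continuity there is $\delta>0$ such that
$$\rho(Y)\le1\quad\text{whenever }\|Y\|_p\le\delta. \tag{2.2}$$
It follows from (1.1) that
$$\mathsf{SR}_c(z)\ge t-c(N/k)^{1/p}\quad\text{if $k$ coordinates of $z$ are at least $t$.} \tag{2.3}$$
We also use the elementary inequality
$$1-(1-a)^N\ge\tfrac12\min\{Na,1\},\qquad a\in[0,1]. \tag{2.4}$$

All our proofs of consistency end in the same way. Suppose that $T_N\to\tau$ w.p.1 and that, for large $N$,
$$-\frac2N\sum_{i=1}^NX_i\le T_N\le K+R_N. \tag{2.5}$$
Here the $X_i\ge0$ are iid and belong to $L_{\max\{r,1\}}$, $K$ is a constant, $R_N\ge0$, and $\mathbb E R_N^r\to0$. Both bounds converge in $L_r$, so $T_N$ is $L_r$-consistent by Vitali's theorem. In particular, by (2.1), $\min\{\hat\rho_N,\rho(Z)\}$ is always $L_1$-consistent. Hence $\hat\rho_N$ is $L_1$-consistent exactly when it is asymptotically unbiased.

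The next lemma separates a sample into a part controlled by (2.2) and a small number of exceptional observations.

**Lemma 2.1** *Let $\mathbf Y=(Y_1,\dots,Y_N)$ have iid nonnegative coordinates with $\mathbb EY_1^p\le\theta\gamma^p/e$, where $\gamma>0$ and $\theta\in(0,1/2]$. Let $J$ be the least number of coordinates that must be set to zero to make the norm of $\mathbf Y$ at most $\gamma$. Then*
$$P(J\ge j)\le2\theta^j\quad\text{for all real } j. \tag{2.6}$$
*For $I\subset\{1,\dots,N\}$, let $J_I$ be the same number for the vector whose coordinates in $I$ have already been set to zero. Then $J_I$ is a function of $(Y_i)_{i\notin I}$, and $J_I\le J\le J_I+|I|$.*

**Proof.** The last sentence follows from the definition, and it suffices to prove (2.6) for integers $j\ge1$. We may write $Y_i=y(U_i)$ with $y$ nonincreasing and $U_i$ iid uniform on $(0,1)$. Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics and put $\eta:=\theta/e$. If $U_{(l)}\ge\eta l/N$ for all $l\ge j$, then
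$$\frac1N\sum_{l=j}^N y(U_{(l)})^p\le\frac1N\sum_{l=1}^N y(\eta l/N)^p\le\frac1\eta\int_0^1y(u)^p\,du\le\gamma^p,$$
so that $J<j$. Moreover,
$$P(U_{(l)}<\eta l/N)\le\binom Nl(\eta l/N)^l\le\frac{(\eta l)^l}{l!}\le\theta^l.$$
Summing over $l\ge j$ gives (2.6). ∎

Comparing uniform order statistics with a straight line, as above, is a classical device (cf. [17, Chapter 10]).

**Lemma 2.2** *Let $\rho\in\mathfrak R_p$ with $\rho(0)=0$, let $H_1,\dots,H_N$ be an iid sample of $H\in L_p$, and put $\gamma:=\delta/2$. Given $\theta\in(0,1/2]$, choose $m\ge0$, independent of $N$, so large that Lemma 2.1 applies to $Y_i:=(H_i-m)_+$. Then for every $z\le(H_1,\dots,H_N)$, with $w:=(\max_i z_i-m)_+$,*
$$\rho(z)\le m+\tfrac12+\tfrac12\phi(2w,J/N)\le m+1+w\mathbf 1_{\{w^pJ>\gamma^pN\}}. \tag{2.7}$$

**Proof.** Let $D$ index the $J$ largest $Y_i$. Then $z\le m+\mathbf Y\mathbf 1_{D^c}+w\mathbf 1_D$ and $\|2\mathbf Y\mathbf 1_{D^c}\|_p\le\delta$. The first inequality follows from (A1)–(A3) and (2.2). For the second, $\phi(2w,J/N)$ never exceeds $2w$, and by (2.2) it is at most $1$ when $w^pJ\le\gamma^pN$. ∎

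We take $\theta=1/2$ unless stated otherwise. We first fix the distribution and let the risk measure vary.

**Theorem 2.1** *Let $r>0$, $Z\in L_p$ and $\mathbb EZ_-^r<\infty$ (which is automatic if $r\le p$). The following are equivalent.*

(i) *$\hat\rho_N$ is $L_r$-consistent for every $\rho\in\mathfrak R_p$.*

(ii) *$\hat\rho_N$ is $L_r$-consistent for $\rho=\mathsf{SR}_c$, for some $c>0$.*

(iii) *$t^{p+r}P(Z>t)\to0$ as $t\to\infty$.*

**Proof.** Clearly (i) implies (ii). Assume (ii). By (2.3), $\hat\rho_N\ge cN^{1/p}$ on the event $\{M_N>2cN^{1/p}\}$. By Markov's inequality this event has probability $o(N^{-r/p})$. Now (2.4) gives $P(Z>2cN^{1/p})=o(N^{-1-r/p})$, and (iii) follows by monotonicity.

Assume (iii). Integration by parts shows that $\varepsilon(s):=s^p\,\mathbb E[Z_+^r;Z>s]$ is bounded on $(0,\infty)$ and tends to zero at infinity. Apply Lemma 2.2 with $z_i=H_i=Z_i$, and let $R_N$ be the last term in (2.7). Then
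$$R_N^r\le\sum_{i=1}^N(Z_i)_+^r\mathbf 1_{\{Z_i>s_i\}},\qquad s_i:=\gamma\Big(\frac N{J_{\{i\}}+1}\Big)^{1/p}.$$
Since $s_i$ is independent of $Z_i$, (2.6) gives
$$\mathbb ER_N^r\le N\,\mathbb E[s_1^{-p}\varepsilon(s_1)]\le\gamma^{-p}\sum_{j\ge1}j\,2^{2-j}\,\varepsilon\big(\gamma(N/j)^{1/p}\big)\to0 .$$
By (2.1) and (2.7), condition (2.5) holds with $X_i=(Z_i)_-$. This proves (i). ∎

Condition (iii) is the tail condition that Baum and Katz [3] found for the rate $o(N^{-r/p})$ in the weak Law of Large Numbers for $Z_+^p$.

Next we fix the risk measure and let the distribution vary.

**Theorem 2.2** *Let $\rho\in\mathfrak R_p$ and $0<r\le p$. Then $\hat\rho_N$ is $L_r$-consistent for every $Z\in L_p$ if and only if there is a constant $C$ such that*
$$\phi(t,u)^r\le C(1+t^pu)\qquad\text{for all }t\ge0,\ u\in[0,1]. \tag{2.8}$$
*If (2.8) fails, then $\limsup_N\mathbb E|\hat\rho_N|^r=\infty$ for some nonnegative $Z\in L_p$.*

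**Proof.** Assume (2.8) and apply Lemma 2.2 with $z_i=H_i=Z_i$. The first inequality in (2.7) gives $\hat\rho_N\le K+K(w^pJ/N)^{1/r}$ for some constant $K$. For every $T>0$,
$$w^pJ\le T^pJ+\sum_{i=1}^N(Z_i)_+^p\mathbf 1_{\{Z_i>T\}}(J_{\{i\}}+1).$$
Since $\mathbb EJ\le2$, it follows that
$$\mathbb E[w^pJ/N]\le2T^p/N+3\,\mathbb E[Z_+^p;Z>T].$$
Letting $N\to\infty$ and then $T\to\infty$ shows that $\mathbb E[w^pJ/N]\to0$. Thus (2.5) holds.

Conversely, suppose that (2.8) fails. For $k\ge1$ choose $t_k,u_k$ with
$$\phi(t_k,u_k)^r\ge4^k(1+t_k^pu_k).$$
Since $\phi(t,u)\le t$ and $r\le p$, we have $t_k\ge1$ and $0<u_k\le4^{-k}$. Let $Z$ equal $t_k$ on disjoint events of probabilities
$$a_k:=2^{-k}u_k/(1+t_k^pu_k),$$
and let $Z=0$ elsewhere. Then $\mathbb EZ^p\le1$. For $N_k:=\lfloor1/u_k\rfloor$, inequality (2.4) yields
$$P(M_{N_k}\ge t_k)\ge 2^{-k-2}/(1+t_k^pu_k).$$
On this event $\hat\rho_{N_k}\ge\phi(t_k,1/N_k)\ge\phi(t_k,u_k)$. Hence $\mathbb E\hat\rho_{N_k}^r\ge2^{k-2}$, while $N_k\to\infty$. ∎

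Coherent risk measures satisfy (2.8) with $r=p$, by (2.2) and positive homogeneity. Shortfall risk violates (2.8) for every $r$, as one sees by taking $t=2cu^{-1/p}$. Restricting $\rho$ to $L_q$, $q\ge p$, we also learn from the theorem whether $q$ moments suffice for this particular $\rho$.

A bound $\rho(Z)_+^r\le C(1+\mathbb E|Z|^p)$ for *all* $Z$ would give consistency at once. For $p>1$, condition (2.8) is strictly weaker. It does not even imply that $\rho$ is bounded on bounded sets.

**Example 2.1** Let $p>1$ and $1/p+1/p'=1$. On $(0,1)$ define $v_k(u):=\min\{u^{-1/p'},c_k\}/(kp)$, with $c_k$ chosen so that $\|v_k\|_{p'}=1$. Then $k\int_0^uv_k\le u^{1/p}$, and $v_k\to0$ weakly in $L_{p'}$. Put
$$\rho(Z):=\mathbb EZ+\sup_{k\ge1}\,k\Big[\int_0^1v_k(u)\big(F^{-1}(1-u)-\mathbb EZ\big)\,du-1\Big]_+.$$
This is a supremum of spectral risk measures minus constants. It is finite by the weak convergence, so $\rho\in\mathfrak R_p$. We have $\phi(t,u)\le2tu^{1/p}$, so (2.8) holds with $r=p$. But if $F^{-1}(1-u)=2v_k(u)^{p'-1}$, then $\|Z\|_p=2$ and $\rho(Z)\ge k$.

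For regularly varying tails we can settle the question for each pair $(\rho,Z)$ separately.

**Theorem 2.3** *Let $\rho\in\mathfrak R_p$ and $Z\in L_p$. Suppose that $\bar F(t):=P(Z>t)$ is regularly varying at infinity, and put $b_N:=\mathbb E\,\phi((M_N)_+,1/N)$. Then*
$$\mathbb E[\hat\rho_N]-\rho(Z)=(1+o(1))\,b_N+o(1). \tag{2.9}$$
*In particular, $\hat\rho_N$ is $L_1$-consistent if and only if $b_N\to0$.*

**Proof.** Let $-q$ be the index of $\bar F$. Write $\phi_N(t):=\phi(t_+,1/N)$ and $\psi_{N,K}:=(\phi_N-K)_+$. Since $Z\in L_p$, we have $N\bar F(aN^{1/p})\to0$ for every $a>0$. Thus $(M_N)_+N^{-1/p}\to0$ in probability, and by continuity of $\rho$ so does $\phi_N(M_N)$. Therefore
$$b_N=\mathbb E\psi_{N,K}(M_N)+o(1)\quad\text{for each fixed }K>0. \tag{2.10}$$
Applying (2.5) to $\min\{\hat\rho_N,K\}$ gives
$$\mathbb E[\hat\rho_N]-\rho(Z)=\mathbb E(\hat\rho_N-K)_++o(1)\quad\text{for each fixed }K\ge\rho(Z). \tag{2.11}$$
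For $K\ge1$ the function $\psi_{N,K}$ is continuous and nondecreasing, and by (2.2) it vanishes for $t\le\delta N^{1/p}$. Its expectations can therefore be compared by integrating tail probabilities against $d\psi_{N,K}(t)$ over $t\ge\delta N^{1/p}$. The tail estimates below are uniform in this range, where $N\bar F(t)\to0$ and $P(M_N>t)\sim N\bar F(t)$. Fix $\lambda>1$ and put $\epsilon:=1-1/\lambda$.

*Upper bound.* Apply Lemma 2.1 with $\gamma=\epsilon\delta$ and $Y_i=(Z_i-m)_+$, for a sufficiently large $m\ge0$. Let $D$ index the $J$ largest $Y_i$, and put $S:=\sum_{i\in D}Y_i$. The vector $\mathbf Y\mathbf 1_D$ is a convex combination of the vectors $S\mathbf 1_{\{i\}}$. Hence
$$\hat\rho_N\le m+\epsilon\rho(\mathbf Y\mathbf 1_{D^c}/\epsilon)+\lambda^{-1}\rho(\lambda\mathbf Y\mathbf 1_D)\le m+1+\phi_N(\lambda S).$$
If $Y'$ is the second largest $Y_i$, then $S\le(M_N)_++JY'$. Since $1/\lambda=1/\lambda^2+\epsilon/\lambda$, union bounds over indices and over pairs of indices give
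$$P(\lambda S>t)\le N\bar F(t/\lambda^2)+N^2\,\mathbb E\Big[\bar F\Big(\frac{\epsilon t}{\lambda(J_{\{1,2\}}+2)}\Big)^2\Big].$$
Potter's bound [5, Theorem 1.5.6], together with $\bar F\le1$, gives $\bar F(t/x)\le Cx^{q+1}\bar F(t)$ for all $x\ge1$ and all large $t$. By (2.6), the second term above is then $O((N\bar F(t))^2)$. Thus
$$P(\lambda S>t)\le(\lambda^{2q}+o(1))P(M_N>t).$$
For $K\ge m+2$ we conclude that
$$\mathbb E(\hat\rho_N-K)_+\le\mathbb E\psi_{N,1}(\lambda S)\le(\lambda^{2q}+o(1))\,b_N.$$

*Lower bound.* Let $z=(Z_1,\dots,Z_N)$ and $V_N:=\rho(z_-/(\lambda-1))\ge0$. Since $z_+/\lambda=z/\lambda+\epsilon z_-/(\lambda-1)$,
$$\phi_N(M_N/\lambda)\le\rho(z_+/\lambda)\le(\hat\rho_N)_++V_N.$$
The sequence $V_N$ converges w.p.1 to a constant, so there is $K\ge\max\{1,\rho(Z)\}$ with $P(V_N>K)\to0$. On $\{Z_i>0\}$ the $i$-th coordinate of $z_-$ vanishes. Independence and (A1) therefore give
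$$P(M_N>\lambda t,\ V_N>K)\le N\bar F(\lambda t)\,P(V_N>K).$$
Hence $P(M_N>\lambda t,\ V_N\le K)\ge(\lambda^{-q}-o(1))P(M_N>t)$. By (2.10),
$$\mathbb E(\hat\rho_N-K)_+\ge\mathbb E[\psi_{N,2K}(M_N/\lambda);V_N\le K]\ge(\lambda^{-q}-o(1))(b_N-o(1)).$$
Combining both bounds with (2.11) and letting $\lambda\downarrow1$ proves (2.9). ∎

For $\mathsf{SR}_c$ we have $\psi_{N,c}(t)=(t-cN^{1/p})_+$. So (2.10) gives $b_N=(1+o(1))N\int_{cN^{1/p}}^\infty\bar F(t)\,dt+o(1)$, and (1.3) follows. Theorem 2.3 is a counterpart, for risk measures, of the single big jump principle for sums (see [13]).

We now ask how much the sample must be altered to remove the difficulty. Let $\hat\rho_{N,k}$ be the estimate obtained after replacing the $k$ largest observations by the $(k+1)$-th largest.

**Theorem 2.4** *Let $0<r\le p$, and let $0\le k_N<N$ be integers with $k_N/N\to0$. Then $\hat\rho_{N,k_N}$ is $L_r$-consistent for every $\rho\in\mathfrak R_p$ and every $Z\in L_p$ if and only if*
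$$\liminf_{N\to\infty}k_N/\log N>0.$$

**Proof.** Suppose that $a\log N\le k=k_N\le N/2$ for large $N$, where $a>0$. Let $z$ be the altered sample. Its quantile function equals $\hat F_N^{-1}$ on $(0,1-k/N]$, and elsewhere it lies between $\hat F_N^{-1}(1/2)$ and $\hat F_N^{-1}$. So w.p.1 it converges to $F^{-1}$ in $L_p$, and $\hat\rho_{N,k}\to\rho(Z)$. Also, by (2.1),
$$\hat\rho_{N,k}\ge-(N-k)^{-1}\textstyle\sum_i(Z_i)_-,$$
which gives the lower bound in (2.5).

Apply Lemma 2.2 with $H_i=Z_i$ and with $\theta$ so small that $\theta^{a/2}<1/e$. At least $k+1$ of the $Y_i$ are at least $w$. If $J\le k/2$, then at least $J$ of these remain after the $J$ largest are removed, so $w^pJ\le\gamma^pN$. Hence the last term $R_N$ in (2.7) satisfies
$$\mathbb ER_N^r\le\sum_{i=1}^N\mathbb E\big[Y_i^r;\ J_{\{i\}}\ge k/2-1\big]\le2N\theta^{k/2-1}\,\mathbb EY_1^r\to0.$$
This proves sufficiency.

If the condition fails, choose $N_j\uparrow\infty$ with $K_j:=k_{N_j}+1\le j^{-2}\log N_j$. Let $Z$ equal $t_j:=2(N_j/K_j)^{1/p}$ on disjoint events of probabilities $2^{-j}K_j/N_j$, and let $Z=0$ elsewhere. Then $Z\in L_p$. From a sample of size $N_j$ form $K_j$ disjoint groups of size $\lfloor N_j/K_j\rfloor$. By (2.4), with probability at least $2^{-(j+2)K_j}=N_j^{-o(1)}$, every group contains the value $t_j$. On this event, by (2.3), the estimate of $\mathsf{SR}_1(Z)$ from the altered sample is at least $t_j/2$. Its $r$-th absolute moment is therefore at least $N_j^{r/p-o(1)}\to\infty$. ∎

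That trimming $k$ observations yields a failure probability exponentially small in $k$ is familiar from the estimation of means (cf. [10]). Note that the single choice $k_N=\lfloor\log N\rfloor$ works for all $p$, $\rho\in\mathfrak R_p$ and $Z\in L_p$.

## 3 Convergence in mean of optimal values of risk averse stochastic programs

We turn to (1.2). The assumptions of [16] are the following.

(C1) $G_x\in L_p$ for all $x\in\mathbb R^n$.

(C2) $G$ is random lower semicontinuous.

(C3) Each point of $\mathbb R^n$ has a neighborhood $V$ such that $\inf_{x\in V}G(x,\xi)$ is bounded below by an element of $L_p$.

If these hold and $\mathcal X$ is nonempty and compact, then $\vartheta^*$ is finite and $\hat\vartheta_N\to\vartheta^*$ w.p.1 [16, Theorem 3.3]. Sufficient conditions for convergence in mean follow directly from Section 2.

**Theorem 3.1** *Let $\rho\in\mathfrak R_p$ and $0<r\le p$. Suppose that (C1)–(C3) hold and that $\mathcal X$ is nonempty and compact. Then $\hat\vartheta_N$ is $L_r$-consistent if $\rho$ satisfies (2.8), or if $t^{p+r}P(G_x>t)\to0$ for at least one $x\in\mathcal X$.*

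**Proof.** By compactness and (C3), $G$ has a minorant $h(\xi)\in L_p$ on all of $\mathcal X$. By (2.1),
$$N^{-1}\textstyle\sum_ih(\xi_i)\le\hat\vartheta_N\le\hat g_N(x),\qquad x\in\mathcal X.$$
By Theorem 2.2 or Theorem 2.1, the right side is $L_r$-consistent for some $x$. So (2.5) holds. ∎

The tail condition of Theorem 3.1 is not necessary, because the sample solution can move away from an exceptional scenario. The exact condition involves the optimal value of the *scenario program*
$$W_N:=\min_{x\in\mathcal X}\ \max_{1\le i\le N}G(x,\xi_i).$$
We allow $\mathcal X$ to be a finite union of convex sets, which covers bounded mixed integer convex programs.

**Theorem 3.2** *Suppose that $G(\cdot,\xi)$ is finite and convex on $\mathbb R^n$ for every $\xi$, that (C1) holds, and that $\mathcal X$ is a nonempty finite union of compact convex sets. Let $r>0$. If $r>p$, assume also that $\mathbb E(\min_{x\in\mathcal X}G(x,\xi))_-^r<\infty$. The following are equivalent.*

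(i) *$\hat\vartheta_N$ is $L_r$-consistent for every $\rho\in\mathfrak R_p$.*

(ii) *$\hat\vartheta_N$ is $L_r$-consistent for $\rho=\mathsf{SR}_c$, for some $c>0$.*

(iii) *For some $c>0$, or equivalently for every $c>0$,*
$$P(W_N>cN^{1/p})=o(N^{-r/p}). \tag{3.1}$$

**Proof.** Take a cube centered at the origin that contains $\mathcal X$, and let $H(\xi)$ be the maximum of $G(\cdot,\xi)$ over its vertices. Then $H\in L_p$, and by convexity
$$2G(0,\xi)-H(\xi)\le G(x,\xi)\le H(\xi)$$
on the cube. The same argument applies to larger cubes, and $G$ is continuous in $x$, so (C2) and (C3) hold. Thus $\hat\vartheta_N\to\vartheta^*$ w.p.1. The lower bound in (2.5) holds with $X_i=(\min_{\mathcal X}G(\cdot,\xi_i))_-$.

For $\rho=\mathsf{SR}_c$, (2.3) gives $\hat\vartheta_N\ge W_N-cN^{1/p}$. By Markov's inequality, $L_r$-consistency for $\mathsf{SR}_c$ implies (3.1) with the constant $2c$. It remains to deduce (i) from (3.1) with one value of $c$.

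For $t>0$, call an index set $I$ *$t$-critical* if the system
$$G(x,\xi_i)\le t,\quad i\in I,$$
has no solution in $\mathcal X$, while every proper subsystem has one. We need three observations.

- $W_N>t$ exactly when $\{1,\dots,N\}$ contains a $t$-critical set.
- If $\mathcal X$ is a union of $L$ convex sets, then Helly's theorem, applied to each of them, shows that a critical set has at most $d:=L(n+1)$ elements.
- Every index $i$ in a $t$-critical set satisfies $H(\xi_i)>t$, since otherwise its constraint is redundant.

Let $\pi_k(t)$ be the probability that $\{1,\dots,k\}$ is $t$-critical. We first show that
$$\pi_k(t)=o(t^{-kp-r})\quad\text{as }t\to\infty,\qquad k=1,\dots,d. \tag{3.2}$$
Put $N:=\lfloor(t/c)^p\rfloor$. For $I\subset\{1,\dots,N\}$ with $|I|=k$, consider the event that $I$ is $t$-critical and $H(\xi_i)\le t$ for all other $i\le N$. On this event $I=\{i\le N:H(\xi_i)>t\}$, so these events are disjoint. Consequently
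$$\binom Nk\pi_k(t)\,P(H\le t)^{N-k}\le P(W_N>t)\le P(W_N>cN^{1/p})=o(t^{-r}).$$
Since $H\in L_p$, we have $P(H\le t)^{N-k}\to1$. This proves (3.2). In particular,
$$\varepsilon(s):=\max_{k\le d}\ \sup_{t\ge s}\,t^{kp+r}\pi_k(t)$$
is bounded on $(0,\infty)$ and tends to zero at infinity.

Now let $N$ be arbitrary and $\rho\in\mathfrak R_p$. Apply Lemma 2.2 with $H_i=H(\xi_i)$ and $z_i=G(x,\xi_i)$, where $x$ solves the scenario program. With $s_j:=\gamma(N/j)^{1/p}$ we get
$$\hat\vartheta_N\le m+1+R_N,\qquad R_N:=\sum_{j\ge1}W_N\mathbf 1_{\{J=j,\ W_N>s_j\}}.$$
The event that $I$ is $t$-critical is independent of $J_I$, and $J\le J_I+d$ when $|I|\le d$. A union bound over $I$, together with (2.6), gives for $t\ge s_j$
$$P(W_N>t,\ J=j)\le2^{1+d-j}\sum_{k=1}^dN^k\pi_k(t)\le C\,2^{-j}j^d\,\varepsilon(s_j)\,t^{-r}(s_j/t)^p .$$
The last step uses $Nt^{-p}=j\gamma^{-p}(s_j/t)^p$, and $C$ depends only on $d$ and $\gamma$. Therefore
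$$
\begin{aligned}
\mathbb ER_N^r&=\sum_{j\ge1}\Big(s_j^r\,P(W_N>s_j,\,J=j)+\int_{s_j}^\infty rt^{r-1}P(W_N>t,\,J=j)\,dt\Big)\\
&\le C(1+r/p)\sum_{j\ge1}2^{-j}j^d\,\varepsilon\big(\gamma(N/j)^{1/p}\big).
\end{aligned}
$$
This tends to zero by dominated convergence. So (2.5) holds, and (i) follows. ∎

The use of Helly's theorem to bound the number of decisive scenarios comes from the theory of scenario programs; see Calafiore and Campi [6].

**Example 3.1** Let $G(x,\xi)=x^{\mathsf T}\xi$ and let $\mathcal X$ be the unit simplex in $\mathbb R^n$. Suppose that the components of $\xi$ are independent copies of a nonnegative $Z\in L_p$. If $M_{N,l}$ is the sample maximum of component $l$, then
$$n^{-1}\min_lM_{N,l}\le W_N\le\min_lM_{N,l}.$$
Condition (iii) therefore says that $P(M_N>cN^{1/p})^n=o(N^{-r/p})$ for every $c>0$. Hence the optimal value is $L_r$-consistent for all $\rho\in\mathfrak R_p$ if and only if
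$$t^{\,p+r/n}\,P(Z>t)\to0 .$$
By Theorem 2.1, every fixed portfolio needs the exponent $p+r$. Thus optimizing over $n$ assets divides the additional moment requirement by $n$.

Our last example shows that convexity cannot be dropped from Theorem 3.2, even for continuous losses with an envelope in $L_p$.

**Example 3.2** For $j\ge1$ put
$$L_j:=2^{j^2},\qquad t_j:=(2^{-j}L_j!)^{1/r},\qquad a_j:=2^{-j}t_j^{-p}.$$
Let $\xi$ take each value $(j,b)$, $b=1,\dots,2L_j$, with probability $a_j/(2L_j)$, and let $\xi=0$ otherwise. A decision is a sequence $x=(S_j)$ of sets $S_j\subset\{1,\dots,2L_j\}$ with $|S_j|=L_j$. Put $G(x,(j,b)):=t_j\mathbf 1_{\{b\notin S_j\}}$ and $G(x,0):=0$. Identify the space of decisions, in its product topology, with a Cantor set $\mathcal X\subset\mathbb R$. Extend each $G(\cdot,\xi)$ continuously to $\mathbb R$ with the same bounds. Since $\sum_ja_jt_j^p=1$, the losses have an envelope in $L_p$, and (C1)–(C3) hold.

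The event $W_N>cN^{1/p}$ requires an index $j$ with $t_j>cN^{1/p}$ and more than $L_j$ scenarios whose first coordinate is $j$. For large $N$, all such $j$ satisfy $Na_j\le1$. Hence
$$N^{r/p}P(W_N>cN^{1/p})\le c^{-r}\sum_{j:\,t_j>cN^{1/p}}\frac{t_j^r}{L_j!}\to0,$$
and (3.1) holds for every $c$.

Now take $N=\lfloor L_j(t_j/2)^p\rfloor$ with $j$ large. The probability that each of the $2L_j$ values $(j,b)$ occurs exactly once is at least
$$\Big(\frac{Na_j}{4L_j}\Big)^{2L_j}e^{-2Na_j}\ge e^{-CjL_j},$$
where $C$ depends only on $p$. On this event every decision incurs the loss $t_j$ in at least $L_j$ scenarios. For $\rho=\mathsf{SR}_1$, (2.3) then gives $\hat\vartheta_N\ge t_j/2$. Since $\log t_j^r\sim j^2L_j\log2$, we obtain $\mathbb E|\hat\vartheta_N|^r\to\infty$ along these sample sizes.
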